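# A SHORT PROOF OF THE DISTRIBUTION THEORY FOR THE TWO-WAY SEMILINEAR MODEL WITH NORMAL ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huang and Zhang (2005) justified confidence regions and intervals for the gene effects in a two-way semilinear model when the numbers of genes and arrays both diverge. We give a short, self-contained proof of their main theorem. The errors are independent and normal, and the bias from approximating the normalization curves is assumed small. The principal part also assumes pairwise independent arrays, exchangeable intensities within each array, and approximation spaces of suitably small dimension. We show that the least squares estimator is then close in total variation to a Gaussian matrix with explicit covariance. This one comparison replaces the separate perturbation arguments previously used for the pivotal quantities. It also removes the bound on the condition number of the array-level design.

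*Key words and phrases:* Confidence region, exchangeability, high-dimensional model, microarray, semiparametric least squares, total variation.

## 1. Introduction

The log-intensity ratios from a two-color microarray contain an intensity-dependent distortion that changes from one array to the next. The two-way semilinear model (TW-SLM) assigns an unknown curve to each of $n$ arrays and an unknown effect to each of $J$ genes, and fits them together. Both sets of unknowns grow with the data. It is therefore not evident that the gene effects are estimable, or that the usual standard errors apply to them.

Huang and Zhang (2005), hereafter HZ, settled these questions for $(J,n)\to(\infty,\infty)$ in their Theorem 1. Huang, Wang and Zhang (2005) gave a theory under other conditions that allows fixed $n$. Fan, Peng and Huang (2005) studied a related model with replication within arrays, and Ma et al. (2006) considered robust estimation. We know of no proof of the theorem of HZ, under its own conditions, other than the original one.

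That proof first bounds the fluctuation of the information operator and transfers the bound to powers of the operator. It then treats the pivotal quantities one at a time, using fourth-moment estimates for the perturbed quadratic forms. We observe that this work can be avoided. Given the covariates, the estimator is Gaussian, and the Hilbert–Schmidt distance between two precision operators, suitably standardized, bounds the total variation distance between the corresponding Gaussian laws. So the estimator can be replaced once, for all statistics, by a Gaussian matrix with explicit covariance. All three confidence regions then follow from the central limit theorem for weighted chi-square variables. The bias of a single gene effect is read from one row of the normal equations.

Several ingredients are borrowed, and all are derived again below. The profile form of the estimator, the centering of the information operator, and the use of exchangeability and pairwise independence to compute second moments are due to HZ. The comparison of Gaussian laws is classical; see Barsov and Ul'yanov (1987) and Devroye, Mehrabian and Reddad (2018). Our treatment of a single row is similar in spirit to the first-order representation of fixed effects in Jochmans and Weidner (2019). The only outside results we use are Pinsker's inequality and textbook facts about normal distributions and weak convergence.

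## 2. The Model

Array $i$ supplies log-intensity ratios $\boldsymbol y_i\in\mathbb R^J$, average log-intensities $\boldsymbol x_i\in\mathbb R^J$, and a deterministic covariate $z_i\in\mathbb R^d$. The TW-SLM is

$$
\boldsymbol y_i=\boldsymbol\beta z_i+f_i(\boldsymbol x_i)+\boldsymbol\varepsilon_i,\qquad i=1,\dots,n, \tag{2.1}
$$

where the unknown function $f_i$ acts coordinatewise. With $\mathbf e=(1,\dots,1)'$, the matrix $\boldsymbol\beta$ of gene effects belongs to

$$
\Omega=\{A\in\mathbb R^{J\times d}:\mathbf e'A=0\}.
$$

Throughout, the $z_i$ are not all zero, and the errors $\varepsilon_{ij}$ are i.i.d. $N(0,\sigma^2)$ given $X=(\boldsymbol x_1,\dots,\boldsymbol x_n)$. The numbers $d$ and $\sigma>0$ are fixed. Limits are taken along any sequence with $J\to\infty$ and $n\to\infty$.

We write $A_j\in\mathbb R^d$ for the transposed $j$th row of $A$, and $\beta_j$ for that of $\boldsymbol\beta$. The norm $\|\cdot\|$ is Euclidean for vectors and Hilbert–Schmidt for matrices and operators.

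## 3. Least Squares Estimation

The curve $f_i$ is fitted from a linear space $S_i$ of functions that contains the constants and may depend on the covariates. Throughout, its dimension $K_i$ satisfies $K_i\le(1-c)J$ for a fixed $c\in(0,1)$. Let $M_i$ be the orthogonal projection of $\mathbb R^J$ onto the orthogonal complement of $\{f(\boldsymbol x_i):f\in S_i\}$, and let $\widehat K_i=J-\operatorname{rank}M_i$. Then $M_i\mathbf e=0$ and $1\le\widehat K_i\le(1-c)J$. The approximation errors are

$$
\mathbf r_i=M_if_i(\boldsymbol x_i),\qquad \rho_i^2=E\|\mathbf r_i\|^2/J .
$$

After the curves are minimized out, the least squares estimator $\widehat{\boldsymbol\beta}$ minimizes $\sum_i\|M_i(\boldsymbol y_i-Az_i)\|^2$ over $A\in\Omega$. If there are several minimizers, we take the one of least norm.

This is an ordinary regression in the space $W=\prod_i\operatorname{range}(M_i)$. Its design operator $D:\Omega\to W$, the adjoint $D^*$, and the information operator $\Lambda=D^*D$ are

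$$
DA=(M_iAz_i)_{i\le n},\qquad D^*\mathbf w=\sum_i\mathbf w_iz_i',\qquad \Lambda A=\sum_iM_iAz_iz_i'.
$$

The response is $(M_i\boldsymbol y_i)_{i\le n}=D\boldsymbol\beta+\mathbf r+\boldsymbol\xi$, where $\mathbf r=(\mathbf r_i)_{i\le n}$ and $\boldsymbol\xi\sim N(0,\sigma^2I_W)$ given $X$.

Let $H$ be the orthogonal projection of $W$ onto the range of $D$. Put $\widehat\nu=\operatorname{rank}H=\operatorname{rank}\Lambda$ and $m=nJ-\sum_i\widehat K_i-\widehat\nu$. The estimator and the residual mean square $\widehat\sigma^2$ satisfy

$$
D(\widehat{\boldsymbol\beta}-\boldsymbol\beta)=H(\mathbf r+\boldsymbol\xi),\qquad
m\widehat\sigma^2=\|(I_W-H)(\mathbf r+\boldsymbol\xi)\|^2. \tag{3.1}
$$

If $z_i\ne0$, then $A\mapsto M_iAz_i$ maps $\Omega$ onto the range of $M_i$. Hence

$$
cJ\le\widehat\nu\le d(J-1),\qquad m\ge(cn-d)J. \tag{3.2}
$$

When $\Lambda$ is invertible, (3.1) shows that, given $X$, $\widehat{\boldsymbol\beta}$ is independent of $\widehat\sigma$ and

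$$
\widehat{\boldsymbol\beta}-\boldsymbol\beta\sim N(\Lambda^{-1}R,\ \sigma^2\Lambda^{-1}),\qquad R=\sum_i\mathbf r_iz_i'. \tag{3.3}
$$

## 4. Distributional Theory

### 4.1. Pivotal quantities

Define

$$
\Sigma=\sum_iz_iz_i',\qquad \widehat\Sigma=\sum_ia_iz_iz_i',\qquad a_i=\frac{J-\widehat K_i}{J-1}.
$$

Since $c\le a_i\le1$, we have $c\Sigma\le\widehat\Sigma\le\Sigma$. Put $\bar\rho^2=n^{-1}\sum_i\rho_i^2$. When $\Sigma$ is nonsingular, let $h_i=z_i'\Sigma^{-1}z_i$ be the leverage of array $i$, and put

$$
\eta=\sum_ih_i^2E\widehat K_i,\qquad \tau=\sum_ih_i\rho_i^2 .
$$

Let $\chi^2_{1-\alpha,\nu}$ be the $(1-\alpha)$-quantile of $\chi^2_\nu$, for a fixed $\alpha\in(0,1)$, and let $\Phi$ be the standard normal distribution function. The four statements of interest are

$$
P\Big\{\sum_i\|M_i(\widehat{\boldsymbol\beta}-\boldsymbol\beta)z_i\|^2/\widehat\sigma^2\le\chi^2_{1-\alpha,\widehat\nu}\Big\}\to1-\alpha, \tag{4.1}
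$$

$$
P\Big\{\sum_j(\widehat\beta_j-\beta_j)'\widehat\Sigma(\widehat\beta_j-\beta_j)/\widehat\sigma^2\le\chi^2_{1-\alpha,d(J-1)}\Big\}\to1-\alpha, \tag{4.2}
$$

$$
\frac{\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|^2/\widehat\sigma^2-(J-1)\operatorname{tr}\widehat\Sigma^{-1}}{(2J\operatorname{tr}\widehat\Sigma^{-2})^{1/2}}\xrightarrow{\ \mathrm D\ }N(0,1), \tag{4.3}
$$

$$
\sup_{j\le J}\ \sup_{\|b\|=1}\ \sup_t\Big|P\big\{b'\widehat\Sigma^{1/2}(\widehat\beta_j-\beta_j)/\widehat\sigma\le t\big\}-\Phi(t)\Big|\to0. \tag{4.4}
$$

The following design assumption is that of HZ.

**Condition A.** *The vectors $\boldsymbol x_1,\dots,\boldsymbol x_n$ are pairwise independent, and each has exchangeable coordinates. The space $S_i$ is determined by $z_1,\dots,z_n$ and the unordered coordinates of $\boldsymbol x_i$.*

**Theorem 1.** *Assume the setting of Sections 2 and 3.*

(i) *If $\sqrt J\sum_i\rho_i^2\to0$, then* (4.1) *holds.*

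(ii) *Suppose that Condition A holds, $\Sigma$ is nonsingular, and $\eta\to0$. Then $P\{\widehat\nu=d(J-1)\}\to1$. Moreover,*

- (a) *if $\sqrt J(\bar\rho^2+\tau)\to0$, then* (4.1), (4.2) *and* (4.3) *hold;*
- (b) *if $\bar\rho^2+\tau\to0$, then* (4.4) *holds.*

**Remark.** This contains Theorem 1 of HZ, where (4.1)–(4.4) are numbered (4.3), (4.4), (4.5) and (4.10). Part (i) is the same. In part (ii), HZ assume that $\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)=O(1)$, and they impose the conditions on $\eta$ and $\tau$ with $\|z_i\|^2/\operatorname{tr}\Sigma$ in place of $h_i$. Their hypotheses imply ours, because

$$
h_i\le\frac{\|z_i\|^2}{\lambda_{\min}(\Sigma)}\le d\,\frac{\lambda_{\max}(\Sigma)}{\lambda_{\min}(\Sigma)}\,\frac{\|z_i\|^2}{\operatorname{tr}\Sigma}.
$$

Ours also allow very unequal groups. Suppose that $n_1$ arrays have $z_i=(1,0)'$, the other $n_2$ have $z_i=(0,1)'$, and all $K_i\le K$. Then $\eta\le K(1/n_1+1/n_2)$, whatever the ratio $n_1/n_2$.

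### 4.2. Approximation in total variation

Define $\Lambda_0$ on $\Omega$ by $\Lambda_0A=A\widehat\Sigma$. It acts on every row in the same way, so the law with precision operator $\Lambda_0$ is explicit. Let

$$
\Delta=\|\Lambda_0^{-1/2}(\Lambda-\Lambda_0)\Lambda_0^{-1/2}\|.
$$

On the event $\{\Delta\le1/2\}$ we have $\Lambda\ge\Lambda_0/2$, so $\Lambda$ is invertible. Define $B=\Lambda^{-1}R$ on this event, where it is the conditional bias of $\widehat{\boldsymbol\beta}$, and $B=0$ elsewhere.

**Theorem 2.** *Assume the setting of Sections 2 and 3, Condition A, and that $\Sigma$ is nonsingular.*

(i) *$E\Delta^2\le\eta/c^2$.*

(ii) *On $\{\Delta\le1/2\}$, the conditional law of $\widehat{\boldsymbol\beta}-\boldsymbol\beta$ given $X$ is within $\Delta$ of $N(B,\sigma^2\Lambda_0^{-1})$ in total variation.*

(iii) *If the $\rho_i$ are finite, then*

$$
E\|B\Sigma^{1/2}\|^2\le\frac{4J\tau}{c^2},\qquad
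\max_{j\le J}E\|\Sigma^{1/2}B_j\|\le\frac{(c+2\sqrt\eta)\sqrt\tau}{c^2}.
$$

## 5. Concluding Remarks

The condition $\eta\to0$ has a direct meaning in Theorem 2. It makes the true covariance of the estimator statistically indistinguishable from $\sigma^2\Lambda_0^{-1}$, for every statistic and not only for those in Theorem 1. Normality of the errors is essential to our argument. We have not considered fixed $n$, or the estimation of the curves themselves.

The bound for a single row in Theorem 2 (iii) also settles a point in the original proof. In deriving their (4.24), HZ take the rows of the bias to be exchangeable. This is justified for mutually independent arrays, but Condition A does not make the genes exchangeable in all arrays simultaneously. For example, let $\boldsymbol x_1$ and $\boldsymbol x_2$ be independent uniform permutations of $\{1,\dots,J\}$, and let $\boldsymbol x_3=\boldsymbol x_1\circ\boldsymbol x_2$. These vectors are uniform and pairwise independent, yet every nontrivial relabeling of the genes destroys the relation among them. The proof below permutes only one array at a time, so it applies under Condition A as stated.

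## Appendix. Proofs

**Proof of Theorem 2.** Replace $z_i$ by $\Sigma^{-1/2}z_i$ and $\boldsymbol\beta$ by $\boldsymbol\beta\Sigma^{1/2}$. This preserves $\eta$, $\tau$ and the eigenvalues of $\Lambda_0^{-1}\Lambda$, hence also $\Delta$. It turns $B$ into $B\Sigma^{1/2}$, and transforms both laws in (ii) by the same invertible map. We may therefore assume $\Sigma=I_d$, so that $h_i=\|z_i\|^2$ and $\Lambda_0\ge cI_\Omega$.

(i) Let $G_i=M_i-a_i(I_J-\mathbf e\mathbf e'/J)$. Since $M_i$ is a projection of rank $a_i(J-1)$ that annihilates $\mathbf e$,

$$
G_i\mathbf e=0,\qquad \operatorname{tr}G_i=0,\qquad \|G_i\|^2=(J-1)a_i(1-a_i)\le\widehat K_i .
$$

By Condition A, $G_i$ is a function of $\boldsymbol x_i$, and $\Pi G_i\Pi'$ has the law of $G_i$ for every permutation matrix $\Pi$. Thus the rows of $G_i$ have equal mean squared norms. Also, $EG_i$ is constant on the diagonal and constant off it, and the first two identities force $EG_i=0$.

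For $A\in\Omega$ we have $(\Lambda-\Lambda_0)A=\sum_iG_iAz_iz_i'$, that is,

$$
\big((\Lambda-\Lambda_0)A\big)_j=\sum_kF_{jk}A_k,\qquad F_{jk}=\sum_i(G_i)_{jk}\,z_iz_i'.
$$

Put $g_j^2=\sum_k\|F_{jk}\|^2$. The summands of $F_{jk}$ are centered and pairwise independent, so

$$
Eg_j^2=\sum_ih_i^2\,E\|G_i\|^2/J\le\eta/J. \tag{A.1}
$$

Since $\Lambda-\Lambda_0$ is the restriction to $\Omega$ of the block matrix $(F_{jk})$, we have $c^2\Delta^2\le\|\Lambda-\Lambda_0\|^2\le\sum_jg_j^2$. This gives (i).

(ii) The eigenvalues $t_k$ of $\Lambda_0^{-1/2}\Lambda\Lambda_0^{-1/2}$ satisfy $\sum_k(t_k-1)^2=\Delta^2$, and $t_k\ge1/2$ when $\Delta\le1/2$. Since $\log t\ge1-1/t$, the Kullback–Leibler divergence of $N(B,\sigma^2\Lambda_0^{-1})$ relative to the law in (3.3) is

$$
\frac12\sum_k(t_k-1-\log t_k)\le\frac12\sum_k\frac{(t_k-1)^2}{t_k}\le\Delta^2 .
$$

Pinsker's inequality, $\mathrm{TV}\le(\mathrm{KL}/2)^{1/2}$ (Tsybakov (2009, Lemma 2.5)), gives (ii).

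(iii) By Condition A, $\mathbf r_i$ is a function of $\boldsymbol x_i$ with exchangeable coordinates. They sum to zero, so each has mean zero and mean square $\rho_i^2$. Pairwise independence gives $E\|R_j\|^2=\tau$ for every $j$.

On $\{\Delta\le1/2\}$ we have $\Lambda\ge(c/2)I_\Omega$ and $\Lambda B=R$. The $j$th row of this equation is $\widehat\Sigma B_j=R_j-\sum_kF_{jk}B_k$. Hence

$$
c\|B\|\le2\|R\|,\qquad c\|B_j\|\le\|R_j\|+g_j\|B\|,
$$

and both bounds are trivial off the event. The first gives $E\|B\|^2\le4J\tau/c^2$. The second, with (A.1) and the Cauchy–Schwarz inequality, gives

$$
cE\|B_j\|\le\sqrt\tau+\sqrt{\eta/J}\cdot2\sqrt{J\tau}/c=(1+2\sqrt\eta/c)\sqrt\tau .\qquad\square
$$

The three quadratic pivots are handled by one elementary lemma.

**Lemma 1.** *Let $Y\sim N(\mu,V)$, where $0\le V\le I$, $\operatorname{tr}V=O(J)$, $\liminf J^{-1}\operatorname{tr}V^2>0$ and $\|\mu\|^2=o(\sqrt J)$. Let $s^2=1+o_P(J^{-1/2})$. Then*

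$$
\frac{\|Y\|^2/s^2-\operatorname{tr}V}{(2\operatorname{tr}V^2)^{1/2}}\xrightarrow{\ \mathrm D\ }N(0,1).
$$

*In particular, if $V$ is a projection of rank $\nu$, then $P\{\|Y\|^2/s^2\le\chi^2_{1-\alpha,\nu}\}\to1-\alpha$.*

**Proof.** The variable $\langle\mu,Y-\mu\rangle$ is centered with variance at most $\|\mu\|^2$, and $\|Y-\mu\|^2=O_P(J)$. Hence $\|Y\|^2/s^2=\|Y-\mu\|^2+o_P(\sqrt J)$. Now $\|Y-\mu\|^2$ is a sum of independent $\chi_1^2$ variables weighted by the eigenvalues of $V$. Lyapunov's condition holds because $\operatorname{tr}V^3/(\operatorname{tr}V^2)^{3/2}\le(\operatorname{tr}V^2)^{-1/2}\to0$. The last assertion follows from $(\chi^2_{1-\alpha,\nu}-\nu)/\sqrt{2\nu}\to\Phi^{-1}(1-\alpha)$. $\square$

**Proof of Theorem 1.** By rescaling we may take $\sigma=1$. In part (ii), Theorem 2 (i) gives $P\{\Delta\le1/2\}\to1$, which proves the assertion about $\widehat\nu$. For the uniformity in (4.4), it suffices to prove convergence to $N(0,1)$ for arbitrary deterministic sequences $j$ and $b$. Uniformity in $t$ is then automatic, since $\Phi$ is continuous.

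We have $E\|\mathbf r\|^2=nJ\bar\rho^2$. By Theorem 2 and Markov's inequality, the following functions of $X$ tend to zero in probability:

- in case (i), $\|\mathbf r\|^2/\sqrt J$;
- in case (ii)(a), $\Delta$, $\ \|\mathbf r\|^2/(n\sqrt J)$ and $\|B\Sigma^{1/2}\|^2/\sqrt J$;
- in case (ii)(b), $\Delta$, $\ \|\mathbf r\|^2/(nJ)$ and $\|\Sigma^{1/2}B_j\|$.

With probability tending to one, they are bounded by a deterministic null sequence. So it suffices to prove each conclusion conditionally on $X$, along any sequence of designs for which the relevant quantities tend to zero. Fix such a sequence.

*The variance estimate.* Expanding the square in (3.1) gives $m\widehat\sigma^2=m+O_P(\sqrt m+\|\mathbf r\|+\|\mathbf r\|^2)$. By (3.2),

$$
\widehat\sigma^2=1+O_P\big((nJ)^{-1/2}+\|\mathbf r\|^2/(nJ)\big).
$$

This is $1+o_P(J^{-1/2})$ in cases (i) and (ii)(a), and $1+o_P(1)$ in case (ii)(b). We apply Lemma 1 below with $s=\widehat\sigma$.

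*Statement* (4.1). By (3.1), $Y=D(\widehat{\boldsymbol\beta}-\boldsymbol\beta)\sim N(H\mathbf r,H)$, and by (3.2) the rank of $H$ is of order $J$. In case (i), $\|H\mathbf r\|\le\|\mathbf r\|$. In case (ii)(a),

$$
\|H\mathbf r\|^2=\|DB\|^2\le\sum_i\|Bz_i\|^2=\|B\Sigma^{1/2}\|^2.
$$

In both cases $\|H\mathbf r\|^2=o(\sqrt J)$, so Lemma 1 gives (4.1).

*Statements* (4.2)–(4.4). Recall that $\widehat{\boldsymbol\beta}$ is independent of $\widehat\sigma$. By Theorem 2 (ii), every probability changes by at most $\Delta\to0$ if we replace $\widehat{\boldsymbol\beta}-\boldsymbol\beta$ by

$$
U=B+Z\widehat\Sigma^{-1/2},
$$

where $Z$ is standard normal in $\Omega$ and independent of $\widehat\sigma$.

For (4.2), apply Lemma 1 to $Y=U\widehat\Sigma^{1/2}$. Here $V=I_\Omega$ has rank $d(J-1)$, and $\|\mu\|\le\|B\Sigma^{1/2}\|$.

For (4.3), apply it to $Y=\sqrt\lambda\,U$, where $\lambda=\lambda_{\min}(\widehat\Sigma)$. Again $\|\mu\|\le\|B\Sigma^{1/2}\|$. Now $V=\lambda\Lambda_0^{-1}\le I_\Omega$ and

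$$
\operatorname{tr}V^k=(J-1)\lambda^k\operatorname{tr}\widehat\Sigma^{-k}\in[J-1,\ d(J-1)],\qquad k=1,2.
$$

The factor $\lambda$ cancels in the standardized statistic, and $(J-1)/J\to1$.

For (4.4), the row $Z_j$ has law $N(0,(1-1/J)I_d)$, so

$$
b'\widehat\Sigma^{1/2}U_j\sim N\big(b'\widehat\Sigma^{1/2}B_j,\ 1-1/J\big).
$$

The mean is at most $\|\Sigma^{1/2}B_j\|\to0$ in absolute value, and $\widehat\sigma\to1$ in probability. Slutsky's theorem completes the proof. $\square$

## References

Barsov, S. S. and Ul'yanov, V. V. (1987). Estimates of the proximity of Gaussian measures. *Soviet Math. Dokl.* **34**, 462–466.

Devroye, L., Mehrabian, A. and Reddad, T. (2018). The total variation distance between high-dimensional Gaussians. arXiv:1810.08693.

Fan, J., Peng, H. and Huang, T. (2005). Semilinear high-dimensional model for normalization of microarray data: a theoretical analysis and partial consistency. *J. Amer. Statist. Assoc.* **100**, 781–796.

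Huang, J., Wang, D. and Zhang, C.-H. (2005). A two-way semilinear model for normalization and analysis of cDNA microarray data. *J. Amer. Statist. Assoc.* **100**, 814–829.

Huang, J. and Zhang, C.-H. (2005). Asymptotic analysis of a two-way semilinear model for microarray data. *Statist. Sinica* **15**, 597–618.

Jochmans, K. and Weidner, M. (2019). Fixed-effect regressions on network data. *Econometrica* **87**, 1543–1560.

Ma, S., Kosorok, M. R., Huang, J., Xie, H., Manzella, L. and Soares, M. B. (2006). Robust semiparametric microarray normalization and significance analysis. *Biometrics* **62**, 555–561.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.
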